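# Rounds versus Users in Locally Differentially Private Frequent Itemset Mining

Claude

*Autonomous unpublished manuscript*

***Abstract*—Protocols that mine the $k$ most frequent itemsets under Local Differential Privacy (LDP) consult users in a few rounds, and guess between rounds which itemsets are worth counting. We determine the worst-case cost of having only $R$ rounds. Consider transactions of up to $k$ items from a domain of polynomial size (at least $2k$), and a constant privacy budget $\epsilon\le1$. For additive error $k^{-2}$ and every fixed $R$, the optimal number of users is $k^{(1+o(1))(\log_2 k)^{1/R}}$. Our protocol takes one bit from each user, while the lower bound lets every user report in every round. Robustly private shuffling or secure aggregation, with new users in each round, asymptotically halves the exponent and does no better. For error $1/k\le\alpha\le1/\log k$, the number of rounds needed to mine with polynomially many users under LDP is $\log\log(1/\alpha)$, up to a factor $O(\log\log\log(1/\alpha))$.**

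## I. Introduction

Local differential privacy lets an aggregator learn about a population without seeing anyone's data. When each user holds a set of items, a basic goal is to learn which combinations of items are common. Wang, Li and Jha [1] gave the first LDP protocol for this task, called SVSM. It finds the frequent items, guesses from their frequencies which itemsets are likely to be frequent, and counts only those. The guess works well in their experiments, but it has no guarantee.

Some selection of candidates is unavoidable, because a user holds far more itemsets than she can report on. The Apriori method [2] selects safely, but it uses one round for each itemset length, and each round means waiting for another group of users. It is therefore natural to ask whether a better guess, or a better randomizer, could make a protocol with a fixed number of rounds both reliable and efficient. We show that it cannot, and we find how much each round is worth.

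Suppose that transactions have at most $\ell\le k$ items out of $d\ge 2k$, and that itemsets of length at most $r\le\log k$ are sought. Logarithms are binary. Taking $r=\log k$ amounts to placing no limit on length. Put
$$Q=\frac{r\log(\ell/r)}{\log k},\qquad C=Q^{1/R},\tag{1}$$
so that one user holds roughly $k^Q$ itemsets. Our main result is that, for $\epsilon\le1$, error $\alpha\le k^{-2}$, $Q\ge2$ and $C\ge100\log Q$, the least number $n$ of users for an $R$-round $\epsilon$-LDP protocol satisfies
$$\frac{k^{\,C-9\log Q}}{\alpha^2\epsilon^2}\ \le\ n\ \le\ O\!\left(\frac{k^{\,C+3}\log d}{\alpha^2\epsilon^2}\right).$$
Thus $R$ rounds replace the exponent $Q$ by its $R$-th root, with leading constant 1.

The protocol multiplies the itemset length by $C$ in each round. The lower bound is the main work, since a randomizer may compute any function of a transaction. We hide one itemset at the end of a chain of nested secret sets. Each set is invisible to statistics of low degree, and statistics of higher degree are too noisy until an earlier set has been found. The difficulty is to do this while keeping the hidden itemset among the $k$ most frequent.

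The contributions of this paper are as follows.

- We give an $R$-round mining protocol with a worst-case guarantee. In the range above, its exponent is optimal up to an additive $O(\log Q)$ (Theorems 4 and 10).
- We prove the corresponding result for robustly private shuffling and secure aggregation with new users in each round. The leading exponent is $C/2$, however many messages a user sends.
- We show that the need for rounds persists at coarser accuracy. For $\ell=k$ and $1/k\le\alpha\le1/\log k$, we nearly determine the number of rounds needed for polynomial sample size (Theorems 5 and 11, Corollary 12).

**Roadmap.** Section II gives the privacy models and Section III the problem. Sections IV and V present the frequency oracles and the protocol. Section VI proves the lower bounds. Section VII discusses related work, and Section VIII concludes.

## II. Background

### A. Interaction in the Local Setting

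An $R$-round protocol may use public coins. In each round, every user sends a report from a countable alphabet. She computes it from her input, her private coins and all reports of earlier rounds. Staying silent counts as sending a fixed report.

**Definition 1** ($\epsilon$-LDP). *A protocol satisfies $\epsilon$-LDP if, for every value of the public coins, changing one user's input changes the probability of each transcript by a factor of at most $e^\epsilon$.*

### B. Shuffling and Secure Aggregation

**Definition 2** (Summation Protocol). *In each round of a summation protocol, the aggregator chooses a group of users who have not yet reported, and one randomizer with values in a countable commutative monoid. It sees only the sum of the group's reports. The protocol is robustly $(\epsilon,\delta)$-private if the sum over any subset containing at least half of a group is always $(\epsilon,\delta)$-differentially private.*

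Adding integer vectors models secure aggregation, and adding multisets of messages models shuffling. The robustness requirement follows [3].

### C. Notation

We write $\mu(\phi)$ for the mean of $\phi$ under $\mu$, and $\binom{u}{\le y}=\sum_{0\le i\le y}\binom ui$. We use the standard bound
$$\binom{u}{\le y}\le\left(\frac{eu'}{y}\right)^{y}\qquad\text{for real }u'\ge u\text{ and }0<y\le u'.\tag{2}$$

## III. Frequent Itemsets under LDP

### A. Problem Definition and Challenge

Each of $n$ users independently draws a transaction $v\subseteq[d]$, with $|v|\le\ell$, from an unknown distribution $\mu$. An itemset is a nonempty set $X$ of at most $r$ items, and its frequency is $f(X)=\Pr[X\subseteq v]$. Let $f_{(k)}$ be the $k$-th largest frequency. In [1], frequencies refer to the users' actual data. By Hoeffding's inequality, $O(r\log d/\alpha^2)$ users suffice for the two notions to agree within $\alpha$ with high probability.

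The following notion of accuracy follows [4].

**Definition 3** (Accurate Mining). *A list of $k$ itemsets is $\alpha$-accurate if it contains every itemset with $f(X)>f_{(k)}+\alpha$ and none with $f(X)<f_{(k)}-\alpha$. A protocol is $\alpha$-accurate if, for every $\mu$, it outputs such a list with probability at least $2/3$.*

Throughout, $k\ge2$ is a power of two, $L=\log k$, and
$$r\le L,\qquad r\le\ell\le k,\qquad d\ge2k,\qquad 0<\alpha,\epsilon\le1.$$
A set of more than $L$ items has at least $k$ nonempty subsets of size at most $L$, each at least as frequent. Hence a list that is accurate for $r=L$ is also accurate when lengths are unrestricted. Our lower-bound proofs cover the unrestricted problem as well.

### B. The SVSM Protocol

SVSM [1] consults five groups of users in turn. Three groups identify and count frequent items. The aggregator then ranks itemsets by products of normalized item frequencies and keeps $2k$ of them, which the last two groups serve to count. Our lower bounds with $R=5$ apply to every protocol of this shape, whatever its ranking rule and randomizers.

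## IV. Frequency Oracles for Candidate Itemsets

The following oracles are not new in substance. The local rate is that of Zhou et al. [5] up to a logarithmic factor, and the mechanism is a discrete analogue of one in [6]. Poisson noise is used for shuffled counting in [7].

**Theorem 1** (Candidate Oracles). *Let $\mathcal C$ be a public family of itemsets, of which every transaction contains at most $M$. Let $H=\log(2|\mathcal C|/\beta)$. With probability $1-\beta$, one round estimates all frequencies in $\mathcal C$ within $\alpha$, using*

*(a) $O(MH/(\alpha^2\epsilon^2))$ users, each sending one bit, under $\epsilon$-LDP;*

*(b) $O\big(\sqrt M\,H\log(2M/\delta)/(\alpha\epsilon)+H/\alpha^2\big)$ users in a robustly $(\epsilon,\delta)$-private summation protocol.*

*Proof.* (a) We may take $M$ odd. Each user pads her members of $\mathcal C$ with dummies to exactly $M$ elements. Public coins give every element an independent sign $s(X)$, separately for each user. She takes the majority of her $M$ signs and reports it by randomized response, as $y\in\{\pm1\}$.

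If she does not hold $X$, then $\mathrm E[s(X)y]=0$. If she does, then
$$\mathrm E[s(X)y]=\tanh(\epsilon/2)\binom{M-1}{(M-1)/2}2^{1-M}=\Omega(\epsilon/\sqrt M).$$
Rescale the average of $s(X)y$, and apply Hoeffding's inequality and a union bound.

(b) In a group of $n'$ users, each sends her indicator vector on $\mathcal C$, with independent $\mathrm{Poisson}(2\omega/n')$ noise added to each coordinate. This vector can also be sent as a multiset of labels. Any half of the group supplies at least $\mathrm{Poisson}(\omega)$ noise.

Consecutive Poisson probabilities have ratio $\omega/(y+1)$. By Poisson concentration, one coordinate is therefore $(\epsilon_0,\delta_0)$-private for some $\omega=O(\log(1/\delta_0)/\epsilon_0^2)$. A change of transaction affects at most $2M$ coordinates. By advanced composition [8], it suffices to take $\delta_0=\delta/(4M)$ and $\epsilon_0=\Theta(\epsilon/\sqrt{M\log(2/\delta)})$. With probability $1-\beta$, all noise values are within $O(\sqrt\omega H)$ of their means, and all sampling errors in the frequencies are $O(\sqrt{H/n'})$. □

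## V. Proposed Method

### A. Mining in $R$ Rounds

The protocol takes lengths $1\le s_1\le\dots\le s_R=r$ and uses a new group in each round. Its privacy follows from that of the oracle.

**Step 1: Select Candidates.** In round 1, the candidates are all itemsets of length at most $s_1$. In round $j>1$, they are the itemsets with length in $(s_{j-1},s_j]$ all of whose subsets of size $s_{j-1}$ are in the current list.

**Step 2: Estimate.** The aggregator estimates each candidate's frequency within $\alpha/2$.

**Step 3: Update.** The new list consists of the $k$ itemsets with the largest estimates obtained in any round so far.

**Lemma 2** (Accuracy). *If every estimate is within $\alpha/2$, the final list is $\alpha$-accurate.*

*Proof.* Let $\theta_j$ be the smallest estimate in the list after round $j$. It is nondecreasing in $j$. We claim that every itemset of length at most $s_j$ outside this list has frequency at most $\theta_j+\alpha/2$.

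This is clear if the itemset has been estimated. Otherwise, it has a subset of length at most $s_{j-1}$, possibly itself, that was outside the previous list. The claim follows by induction, since that subset is at least as frequent.

At the end, listed itemsets have frequency at least $\theta_R-\alpha/2$. So $f_{(k)}\ge\theta_R-\alpha/2$, and unlisted itemsets have frequency at most $f_{(k)}+\alpha$. If a listed $X$ has $f(X)<f_{(k)}$, then some itemset of frequency at least $f_{(k)}$ is unlisted. Hence $f_{(k)}\le\theta_R+\alpha/2\le f(X)+\alpha$. □

The idea of bounding candidates by the Kruskal–Katona theorem is due to Geerts et al. [9].

**Lemma 3** (Few Candidates). *For $1\le s\le t$, at most $k^{t/s}$ sets of size $t$ have all their $s$-subsets in a given list of size $k$.*

*Proof.* If there are any such sets, write their number as $\binom xt$ with $x\ge t$ real. Lovász's form of the Kruskal–Katona theorem [10] says that they have at least $\binom xs$ distinct $s$-subsets. Thus $\binom xs\le k$. The quantity $\binom xi^{1/i}$ is the geometric mean of the decreasing positive numbers $(x-a)/(a+1)$, $0\le a<i$. So $\binom xt^{1/t}\le\binom xs^{1/s}$. □

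**Theorem 4** ($R$-Round Mining). *Let $Q\ge1$ and $C$ be as in (1). There is an $\alpha$-accurate $R$-round $\epsilon$-LDP protocol with*
$$n=O\!\left(\frac{k^{C+3}\log d}{\alpha^2\epsilon^2}\right).$$
*There is also an $\alpha$-accurate, robustly $(\epsilon,\delta)$-private $R$-round summation protocol with*
$$n=O\!\left(\frac{k^{(C+3)/2}\log d\,\log(2/\delta)}{\alpha\epsilon}+\frac{r^2\log d}{\alpha^2}\right).$$

*Proof.* Put $t_j=r/C^{R-j}$ and $s_j=\lceil t_j\rceil$. By (1), $(\ell/r)^{t_1}=k^C$. In round 1, the number of candidates held by a user is at most
$$\left(\frac{e\ell}{s_1}\right)^{s_1}\le e\ell\left(\frac\ell r\right)^{t_1}\left(\frac{er}{t_1}\right)^{t_1}\le e\ell\,k^Ce^r=O(k^{C+2.5}).$$
Later rounds have $s_j/s_{j-1}\le C+1$, and so at most $rk^{C+1}$ candidates by Lemma 3.

At most $r$ rounds have candidates. Apply Theorem 1 in each, with $M=O(k^{C+2.5})$ and $\beta=1/(3r)$, so that $H=O(r\log d)$. Since $r,C\le L$, the spare power of $k$ absorbs the factors $r^2$ and $\log M$. Lemma 2 finishes the proof. □

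### B. Fewer Rounds at Coarse Accuracy

For larger $\alpha$, long itemsets can be estimated from short ones, as in work on releasing marginals [11]. We use the fact that for $\gamma\le1/4$, the AND of $t$ bits is approximated within $\gamma$ on $\{0,1\}^t$ by a polynomial of degree $O(\sqrt{t\log(1/\gamma)})$ [12].

**Theorem 5** (Coarse Accuracy). *There is an $\alpha$-accurate $\epsilon$-LDP protocol with $O(\log\log(4/\alpha)+\log\log(4r))$ rounds and $O(k^7\log d/(\alpha^2\epsilon^2))$ users.*

*Proof.* Let $A=\log(4/\alpha)$. Fix a constant $c\in(0,1]$ such that degree $s$ suffices to approximate the AND of at most $cs^2/A$ bits within $\alpha/4$. Use the lengths
$$s_1=1,\qquad s_{j+1}=\min\big\{r,\ \max\{2s_j,\lfloor cs_j^2/A\rfloor\}\big\}.$$
After $O(\log A)$ rounds, either the length is $r$ or $cs_j/(2A)\ge2$. From then on, this quantity is at least squared in each round until the length reaches $r$. This gives the number of rounds.

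In round 1, and whenever $s_{j+1}\le2s_j$, use Theorem 1 directly with $M\le rk^2$. Otherwise, estimate within $\alpha/(8k^2)$ the frequencies of all nonempty subsets of listed itemsets. There are at most $k2^r\le k^2$ of these. They include every nonempty subset of size at most $s_j$ of every candidate $X$.

Take a multilinear polynomial of degree at most $s_j$ that approximates $\mathbf 1[X\subseteq v]$ within $\alpha/4$. It is bounded by 2 on the cube, so Möbius inversion bounds the sum of its absolute coefficients by $2\cdot3^{|X|}\le2k^2$. Substituting the estimates for its monomials gives $f(X)$ within $\alpha/2$. Theorem 1, with $\beta=1/(3r)$, and Lemma 2 complete the proof. □

## VI. Lower Bounds

### A. One Secret per Round

**Definition 4** (Hard Family). *An $(R,\alpha,\sigma)$-hard family consists of random sets $U_1,\dots,U_R$, an independent fair bit $b$, and transaction distributions $\mu,\nu_1,\dots,\nu_R$. Here $\mu$ is determined by the sets and $b$, while $\nu_j$ is determined by $U_1,\dots,U_j$. We require:*

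- *(H1) Every $\alpha$-accurate list for $\mu$ contains the itemset $U_R$ if and only if $b=1$.*
- *(H2) For every $j$, every value of $U_1,\dots,U_{j-1}$ and every fixed $\phi$ with $|\phi|\le1$,*
$$\mathrm E\big[(\mu(\phi)-\nu_j(\phi))^2\mid U_1,\dots,U_{j-1}\big]\le\sigma^2.$$
- *(H3) Each of $\mu,\nu_1,\dots,\nu_R$ gives the empty transaction probability at least $1-\pi$, where $\pi=1/(48R)$.*

**Theorem 6** (Round Elimination). *Suppose that an $(R,\alpha,\sigma)$-hard family exists. An $\alpha$-accurate $R$-round protocol needs*

*(a) $n\ge1/(2160R\epsilon^2\sigma^2)$ if it satisfies $\epsilon$-LDP;*

*(b) $n\ge1/(12\epsilon\sigma)$ if it is a robustly $(\epsilon,\delta)$-private summation protocol with $\delta\le1/n$.*

*Proof.* Fix the public coins so that the success probability, averaged over the family, is at least $2/3$. The *real* experiment draws the sets and $b$, and runs the protocol on $\mu$. The *ideal* experiment draws the same secrets. It then generates round $j$ from its conditional law given the history, computed as if all transactions came from $\nu_j$.

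Consider the event that the output lists $U_R$ exactly when $b=1$. By (H1), its real probability is at least $2/3$. Its ideal probability is $1/2$, because the ideal transcript does not use $b$. So the two experiments are at total variation distance at least $1/6$.

The ideal history before round $j$ uses only $U_1,\dots,U_{j-1}$. Hence (H2) remains valid in the ideal experiment after conditioning on that history, and $\phi$ may depend on it. Write $\Delta(\phi)=\mu(\phi)-\nu_j(\phi)$.

(a) Given the inputs, the probability of a history is a product of one factor for each user. The users therefore remain independent given the history. Fix a possible history and a user. Let $K(v)$ be her factor, and let $K_y(v)$ be her factor after she next reports $y$. Then $\sum_yK_y=K$. By Definition 1, each of these functions is identically zero or varies by a factor of at most $e^\epsilon$.

Rescale them together so that $\min K=1$, and put $\epsilon'=e^\epsilon-1$. We can write
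$$K=1+\epsilon'\phi,\qquad K_y=q_y(1+\epsilon'\phi_y),$$
where $\phi$ and $\phi_y$ take values in $[0,1]$, $q_y=\min K_y$, and $\sum_yq_y\le1$.

The real probability of $y$ is $\mu(K_y)/\mu(K)\ge q_y/e$. The ideal probability is $\nu_j(K_y)/\nu_j(K)$. They differ by at most
$$q_y\epsilon'\big(|\Delta(\phi_y)|+e|\Delta(\phi)|\big).$$
By (H2), the expected $\chi^2$-divergence of her ideal report from her real report is at most $e(1+e)^2\epsilon'^2\sigma^2\le120\epsilon^2\sigma^2$.

By the chain rule, the Kullback–Leibler divergence of the ideal experiment from the real one is at most $120nR\epsilon^2\sigma^2$ nats. By Pinsker's inequality, it is at least $1/18$.

(b) By (H3), $\mu$ is a mixture of the empty transaction, with weight $1-\pi$, and a distribution $\mu'$. Define $\nu'$ from $\nu_j$ in the same way. Call a user *active* if she draws from the second component. In a group of size $n_j$, the number $N$ of active users has the same law in both experiments, and $\Pr[N>n_j/2]\le2\pi$.

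Fix $1\le N\le n_j/2$. Let $p_v$ be the law of one report on input $v$ plus the reports of all inactive users. It depends on the history and on $N$, but not otherwise on the secrets. By robustness, $v\mapsto p_v$ is $(\epsilon,\delta)$-private.

Let $q=p_\emptyset$. Clipping each $p_v(y)$ to $[e^{-\epsilon}q(y),e^\epsilon q(y)]$ changes $p_v$ by at most $2\delta$ in $\ell_1$ norm. The clipped value has the form $q(y)(1+2\epsilon\phi_y(v))$ with $|\phi_y|\le1$. So the output laws for $v\sim\mu'$ and $v\sim\nu'$ are at total variation distance at most
$$\frac\epsilon\pi\sum_yq(y)|\Delta(\phi_y)|+2\delta.$$
By (H2), this has expectation at most $\epsilon\sigma/\pi+2\delta$.

Switch the active users from $\mu'$ to $\nu'$ one at a time. The other active users contribute an independent summand, which cannot increase the distance. Since $\mathrm EN=\pi n_j$, round $j$ contributes at most $2\pi+n_j(\epsilon\sigma+2\pi\delta)$. Summing over the rounds gives
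$$\tfrac16\le2R\pi+2\pi+n\epsilon\sigma\le\tfrac1{12}+n\epsilon\sigma.\qquad\square$$

### B. Planting and Hiding a Set

Let $\mathsf B_\rho$ be the law of a random set $Z$ that contains each element of a ground set independently with probability $\rho\le1/2$. Write $Z_i$ for the indicators, and put $\chi_T=\prod_{i\in T}(Z_i-\rho)/\rho$.

**Lemma 7** (Planting). *For a nonempty set $U$ and an integer $D\ge1$, let $\tau=\rho^{D-1}/\binom{|U|}{\le D-1}$. Then*
$$1+\tau\sum_{T\subseteq U,\ |T|\ge D}\chi_T$$
*is the density of a distribution $\mathsf P(U,D,\rho)$ with respect to $\mathsf B_\rho$. The two distributions agree on any coordinates that include fewer than $D$ elements of $U$. Under $\mathsf P(U,D,\rho)$,*
$$\Pr[U\subseteq Z]\ge\tau,\qquad \Pr[X\subseteq Z]\le\tau\rho^{|X\setminus U|}+2\rho^{|X|}\quad\text{for every }X.$$

*Proof.* The density of $\mathsf B_\rho$ conditioned on $U\subseteq Z$ is $\prod_{i\in U}(Z_i/\rho)=\sum_{T\subseteq U}\chi_T$. The stated function therefore equals
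$$\tau\prod_{i\in U}\frac{Z_i}{\rho}+\Big(1-\tau\sum_{T\subseteq U,\ |T|<D}\chi_T\Big).$$
Since $|\chi_T|\le\rho^{-|T|}$, the term in parentheses lies in $[0,2]$. This proves nonnegativity and both inequalities. Averaging over any one coordinate of $T$ sends $\chi_T$ to zero. This gives total mass 1 and the claim about marginals. □

We also use the *parity law* $\mathsf{Par}(S,b)$, which has density $1+(2b-1)\chi_S$ with respect to $\mathsf B_{1/2}$. It agrees with $\mathsf B_{1/2}$ on any coordinates that omit an element of $S$, and it has $\Pr[S\subseteq Z]=2b\cdot2^{-|S|}$.

**Lemma 8** (Hiding). *Let $\mathsf B$ be a product distribution with full support on finitely many finite blocks. Let $U$ be a random set of $u$ blocks with $\Pr[T\subseteq U]\le p^{|T|}$ for all $T$. Let $P,P'$ be random distributions that always satisfy the following:*

1. *Their densities with respect to $\mathsf B$ depend only on the blocks in $U$.*
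2. *Their marginals agree on every set of fewer than $D$ blocks.*
3. *Their marginal densities on every set $T$ of blocks are at most $\kappa^{|T|}$.*

*If $\gamma=e\kappa up/D\le1/4$, then $\mathrm E(P(\phi)-P'(\phi))^2\le8\gamma^D$ for every fixed $\phi$ with $|\phi|\le1$.*

*Proof.* Let $\psi$ be the difference of the two densities. Take the orthogonal decompositions $\phi=\sum_T\phi_T$ and $\psi=\sum_T\psi_T$ in $L^2(\mathsf B)$, indexed by sets of blocks [13, Ch. 8]. Then $\sum_T\|\phi_T\|^2\le1$, and $\psi_T=0$ unless $T\subseteq U$ and $|T|\ge D$.

The conditional expectation of $\psi$ given the blocks in $T$ has absolute value at most $\kappa^{|T|}$ and $L^1$ norm at most 2. Since $\psi_T$ is an orthogonal projection of it, $\|\psi_T\|^2\le2\kappa^{|T|}$. For each $s\ge D$, the Cauchy–Schwarz inequality gives
$$\mathrm E\Big(\sum_{|T|=s}\langle\phi_T,\psi_T\rangle\Big)^2\le2\kappa^s\binom us\sum_{|T|=s}\Pr[T\subseteq U]\,\|\phi_T\|^2\le2\gamma^s.$$
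By Minkowski's inequality, the root mean square of $\langle\phi,\psi\rangle$ is at most $\sqrt2\sum_{s\ge D}\gamma^{s/2}\le\sqrt8\,\gamma^{D/2}$. □

**Lemma 9** (Fixing the Threshold). *Consider a measure on transactions over at most $k$ items. Suppose that an itemset $S$ has frequency $f_0+2gb$, with $g>\alpha$, and that fewer than $k$ nonempty sets of any length have frequency at least $f_0$. Add mass $f_0+g$ on one transaction of $\ell$ new items, which contains at least $k$ itemsets. If the total mass is at most 1, assign the remainder to the empty transaction. Then an $\alpha$-accurate list contains $S$ if and only if $b=1$.*

*Proof.* At least $k$ itemsets now have frequency exactly $f_0+g$, and fewer than $k$ have a larger one. Thus $f_{(k)}=f_0+g$ and $f(S)=f_{(k)}+(2b-1)g$. □

### C. The Matching Bound

**Theorem 10** (Optimality of the Exponent). *Let $Q\ge2$, $C\ge100\log Q$ and $\alpha\le k^{-2}$. Every $\alpha$-accurate $R$-round $\epsilon$-LDP protocol has*
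$$n\ge\frac{k^{\,C-9\log Q}}{\alpha^2\epsilon^2}.$$
*Every $\alpha$-accurate, robustly $(\epsilon,\delta)$-private $R$-round summation protocol with $\delta\le1/n$ has*
$$n\ge\frac{k^{(C-9\log Q)/2}}{\alpha\epsilon}.$$

*Proof.* We construct a hard family.

**Step 1: Parameters.** The hypotheses give $L\ge r\ge Q\ge C\ge100$. For $0\le j\le R$, put
$$\eta=\frac{\log Q}{C}=\frac{R\log C}{C}\le\frac1{100},\qquad \xi=1-6\eta,\qquad t_j=\frac r{C^{R-j}},\qquad\lambda_j=\frac L{t_j}.$$
Then $\lambda_0=\log(\ell/r)$, $\lambda_{j-1}=C\lambda_j$ and $\lambda_R\ge1$. For $j<R$, we have $\lambda_j\ge C$ and $1\le t_j\le L/C$.

Let $u_j=\lfloor t_j2^{\lambda_j}\rfloor$ for $j<R$, and let $u_R=m=\lceil\xi r\rceil$. Then $u_0\le\ell$, and $u_j\le t_j2^{\lambda_j}$ for every $j$. Consequently,
$$u_j/u_{j-1}\le2C\,2^{\lambda_j-\lambda_{j-1}}<1\qquad(1\le j\le R).\tag{3}$$

**Step 2: The Distribution.** Fix a set $U_0$ of $u_0$ items. Choose each $U_j$ uniformly among the $u_j$-subsets of $U_{j-1}$, and put $S=U_R$. On the ground set $U_0$, define
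$$P_j=\mathsf P(U_j,D_j,\rho_j),\qquad D_j=\lceil\xi t_{j-1}\rceil,\qquad\rho_j=2^{-\lambda_{j-1}/(2R)}\qquad(1\le j\le R).$$
Here $\rho_j\le1/2$, because $C\ge2R$. Let $P_{R+1}=\mathsf{Par}(S,b)$, with $D_{R+1}=m$ and $\rho_{R+1}=1/2$.

Let $\tau_j$ be the constant of Lemma 7 for $P_j$. By (2),
$$\log\binom{u_j}{\le D_j-1}\le t_{j-1}\big(\lambda_j+\log(eC)\big)\le\frac LC\log(2eC).$$
Using $L\ge C$ and $4+\log(2e)<\log C$, we obtain
$$\log\frac{16}{\tau_j}\le\frac{\xi L}{2R}+\frac{2L\log C}{C}=(1-2\eta)\frac L{2R}.\tag{4}$$

Set $w_1=2\alpha k^{3/2}$ and $w_{j+1}=w_j\tau_j/8$. Under the measure $\sum_{j=1}^{R+1}w_jP_j$, the frequency of $S$ is $f_0+2gb$, where
$$f_0=\sum_{j\le R}w_jP_j(S\subseteq Z)\ge\sum_{j\le R}w_j\tau_j,\qquad g=w_{R+1}2^{-m}.$$
By symmetry, $f_0$ does not depend on the secrets. By (4) and $m\le L$, we have $g\ge w_1k^{-3/2}=2\alpha$.

Complete this measure to $\mu$ as in Lemma 9. The added transaction contains at least $(\ell/r)^r=k^Q\ge k$ itemsets. The total mass used is at most $4w_1\le8/\sqrt k\le\pi$. Define $\nu_j$ by replacing $P_i$ with $\mathsf B_{\rho_i}$ for every $i>j$. Then (H3) holds.

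**Step 3: Few Itemsets Compete with $S$.** Let $X\subseteq U_0$ with $X\not\subseteq S$. Choose $j$ with $X\subseteq U_{j-1}$ and $X\not\subseteq U_j$. We claim that $f(X)<f_0$ whenever $t=|X|>(1-\eta)t_{j-1}$.

For every $i\le j$, we have $t(1-1/C)>(1-2\eta)t_{i-1}$. So (4) gives
$$\rho_i^{\,t}<\frac{\tau_i}{16}\,\rho_i^{\,t/C}.$$
For $i=j$, this implies $\rho_j^t<\tau_j/16$. For $i<j$, we have $\rho_i^{1/C}=\rho_{i+1}$, so it implies $w_i\rho_i^t<\frac12w_{i+1}\rho_{i+1}^t$. Hence
$$2\sum_{i\le j}w_i\rho_i^t<\frac{w_j\tau_j}{4}.$$
The later components have total weight $\sum_{i>j}w_i\le w_j\tau_j/4$. Lemma 7 now gives
$$f(X)\le\sum_{i<j}w_i\tau_i+\frac{w_j\tau_j}2+2\sum_{i\le j}w_i\rho_i^t+\sum_{i>j}w_i<\sum_{i\le j}w_i\tau_i\le f_0,$$
as claimed.

Thus a subset of $U_0$ with frequency at least $f_0$ is either a subset of $S$, or a subset of some $U_j$ with $j<R$ of size at most $(1-\eta)t_j$. By (2), the number of these is at most
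$$2^m+\sum_{j<R}\binom{u_j}{\le(1-\eta)t_j}\le(R+1)\,2^{(1-\eta)L+2L/C}<k.$$
The last step uses $\log(R+1)\le RL/C$ and $\eta>3R/C$. Lemma 9 gives (H1).

**Step 4: Later Components Are Hidden.** Fix $1\le j\le R$ and condition on $U_1,\dots,U_{j-1}$. The set planted in $P_{j+1}$ is a uniformly random subset of $U_{j-1}$, of a fixed size at most $u_j$.

Apply Lemma 8 to $P_{j+1}$ and $\mathsf B_{\rho_{j+1}}$, with single items as blocks. We have $\kappa=1/\rho_{j+1}\le2^{\lambda_j}$, $D=D_{j+1}\ge\xi t_j$ and $p=u_j/u_{j-1}$. By (3),
$$\gamma\le6C\,2^{3\lambda_j-\lambda_{j-1}}\le2^{-(1-2\eta)\lambda_{j-1}}.$$
The second inequality uses $\lambda_{j-1}\ge C$ and $3+\log(6C)\le2\log C$. Since $\lambda_{j-1}t_j=CL$,
$$\gamma^D\le k^{-(1-8\eta)C}=k^{-C+8\log Q}=:\Gamma.$$
So $P_{j+1}(\phi)-\mathsf B_{\rho_{j+1}}(\phi)$ has conditional mean square at most $8\Gamma$. The same bound holds for each later component $i$: condition first on $U_1,\dots,U_{i-2}$, and then average.

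Now $\mu-\nu_j=\sum_{i>j}w_i(P_i-\mathsf B_{\rho_i})$ and $\sum_{i>j}w_i\le w_1/4$. Minkowski's inequality gives (H2) with
$$\sigma=w_1\sqrt\Gamma=2\alpha\,k^{(3-C+8\log Q)/2}.$$
Theorem 6 gives both bounds, because $k^{\log Q-3}\ge k^3\ge8640R$. □

### D. A Bound at Coarse Accuracy

The preceding construction needs small $\alpha$ because its secret sets are large. We now use secrets that each consist of only a few groups of items. The exponent becomes weaker, but the required accuracy no longer depends on $k$.

**Theorem 11** (Rounds at Coarse Accuracy). *Let $\ell=k$. Let $G\ge2$ be an integer with $G^R\le r$ and*
$$56RG^R\le\min\{\log k,\log(1/\alpha)\}.$$
*Every $\alpha$-accurate $R$-round $\epsilon$-LDP protocol has $n\ge k^{G/(16R)}/(2160R\epsilon^2)$. Every $\alpha$-accurate, robustly $(\epsilon,\delta)$-private $R$-round summation protocol with $\delta\le1/n$ has $n\ge k^{G/(32R)}/(12\epsilon)$.*

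*Proof.* **Step 1: The Distribution.** Put
$$m=G^R,\qquad a_j=G^{R-j+1},\qquad z=\lfloor L/(8Rm)\rfloor\ge7,\qquad N_j=2^{za_j}.$$
Take $m$ rooted trees of depth $R$, in which each node of level $j-1$ has $N_j$ children. The leaves are the items, and there are at most $m2^{2zm}\le k$ of them. Independently choose a uniform root-to-leaf path in each tree. Let $U_j$ be the $m$ nodes of level $j$ on these paths, and put $S=U_R$.

Independently draw subsets $Z_j\sim\mathsf P(U_j,G^{j-1},2^{-a_j})$ of the levels $j=1,\dots,R$, and a subset $Z_{R+1}\sim\mathsf{Par}(S,b)$ of the leaves. Let $V$ be the set of leaves whose level-$j$ ancestor is in $Z_j$ for every $1\le j\le R$. A leaf counts as its own ancestor. Give the transactions $V$ and $V\cap Z_{R+1}$ weight $\pi/4$ each.

Write $F(X)=\Pr[X\subseteq V]$, so that $f(X)\le\pi F(X)/2$. By symmetry, $F(S)$ does not depend on the secrets. Since $a_jG^{j-1}=m$, Lemma 7 gives $F(S)\ge2^{-2Rm}$. We have $f(S)=f_0+2gb$, where
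$$f_0=\frac{\pi F(S)}4,\qquad g=f_02^{-m}\ge\frac{2^{-3Rm}}{192R}>2^{-8Rm}\ge\alpha.$$
Complete the measure to $\mu$ as in Lemma 9. Define $\nu_j$ by drawing each $Z_i$ with $i>j$ from its unplanted product law. The total mass used is at most $\pi$, so (H3) holds.

**Step 2: Few Itemsets Compete with $S$.** Let $X$ be a set of leaves, and let $y_j$ count its level-$j$ ancestors outside $U_j$. If $f(X)\ge f_0$, then
$$2^{-\sum_ja_jy_j}\ge F(X)\ge F(S)/2,$$
and so $\sum_ja_jy_j\le2Rm+1$.

The set $X$ is determined by $X\cap S$ and by its ancestors off the secret paths. These ancestors form forests attached below the $mR$ path nodes of levels $0,\dots,R-1$.

Give a level-$j$ node weight $N_j^{-2}$, and give a forest the product of its node weights. Let $W_j$ be the total weight of all forests attached below one node of level $j-1$, including the empty forest. Then $W_{R+1}=1$ and, by downward induction,
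$$W_j=(1+N_j^{-2}W_{j+1})^{N_j}\le e^{2/N_j}\le2.$$
The forests of each competing $X$ have combined weight at least $2^{-2z(2Rm+1)}$. The number of competing sets is therefore at most
$$2^m\cdot2^{mR}\cdot2^{2z(2Rm+1)}<2^{8zRm}\le k.$$
Lemma 9 gives (H1).

**Step 3: Later Layers Are Hidden.** Condition on $U_1,\dots,U_{j-1}$. Average $\phi$ over $Z_1,\dots,Z_{j-1}$ and over the choice between the two transactions. This gives a fixed function of $(Z_j,\dots,Z_{R+1})$, bounded by 1.

Form one block for each level-$j$ node. It contains all indicators in these layers that belong to that node or its descendants. Apply Lemma 8 to the laws of these layers under $\mu$ and $\nu_j$, with all layers unplanted as the reference law.

Both densities depend only on the blocks in $U_j$, and each such block has one planted indicator per layer. Hence the two laws agree on fewer than $D=G^j$ blocks. We may also take $\kappa=2^{2a_j}$, since $1+\sum_{i=j}^Ra_i\le2a_j$. With $u=m$ and $p=1/N_j$,
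$$\gamma=e\,\frac{a_j}{G}\,2^{(2-z)a_j}\le2^{-(z-3)a_j}.$$
Since $a_jD=Gm$ and $z-3\ge(z+1)/2\ge L/(16Rm)$, we get $\gamma^D\le k^{-G/(16R)}$.

The two transactions have total weight $\pi/2$, and $8(\pi/2)^2\le1$. So (H2) holds with $\sigma^2=k^{-G/(16R)}$, and Theorem 6 applies. □

### E. Consequences

**Corollary 12** (Rounds versus Users). *Let $k\to\infty$, with $\ell=k$, $r=\log k$, $2k\le d\le k^{O(1)}$ and constant $\epsilon\le1$. For summation protocols, require robust privacy with $2^{-k}\le\delta\le k^{-\log k}$.*

*(a) Let $\alpha=k^{-2}$ and $R\le(1-\zeta)\log\log k/\log\log\log k$ for a constant $\zeta\in(0,1)$. The optimal numbers of users for $R$-round LDP protocols and summation protocols are, respectively,*
$$k^{(1+o(1))(\log k)^{1/R}}\qquad\text{and}\qquad k^{(1/2+o(1))(\log k)^{1/R}}.$$

*(b) Let $1/k\le\alpha\le1/\log k$. Under LDP, $O(\log\log(1/\alpha))$ rounds and $O(k^{10})$ users suffice. In either model, and for every constant $c>0$, a protocol with at most $k^c$ users needs at least*
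$$(1-o(1))\frac{\log\log(1/\alpha)}{\log\log\log(1/\alpha)}$$
*rounds.*

*Proof.* In both parts we may assume $\delta\le1/n$ for the lower bounds, since otherwise $n>k^{\log k}$.

(a) Here $Q=\log k-\log\log k$. Thus $C=(1-o(1))(\log k)^{1/R}$, and the bound on $R$ gives $\log Q=o(C)$. Apply Theorems 4 and 10.

(b) The upper bound follows from Theorem 5, because $r\le1/\alpha$. For the lower bound, let $A=\log(1/\alpha)\le L$, and suppose $R\le(1-\zeta)\log A/\log\log A$ for a constant $\zeta>0$. Take $G=\lceil32(c+1)R\rceil$. Then $56RG^R\le A^{1-\zeta+o(1)}\le A$ for large $k$, so Theorem 11 gives $n>k^c$. □

## VII. Related Work

With a trusted curator, frequent itemsets can be mined with worst-case guarantees by the method of Bhaskar et al. [4]. In the local setting, Qin et al. [14] treated frequent items, and Wang, Li and Jha [1] treated itemsets. Later protocols, such as PrivMiner [15], aim to improve practical accuracy. Zhou et al. [5] gave nearly tight bounds for estimating sparse vectors, which covers the counting of a known candidate family. We are not aware of a published lower bound relating the number of rounds to the number of users for locally private itemset mining.

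Without privacy, Geerts et al. [9] bounded the number of future candidates in order to merge passes of Apriori. Our protocol uses that idea, and Theorem 10 shows that arbitrary local randomizers cannot improve its leading exponent at high accuracy.

Kasiviswanathan et al. [16] first separated interactive from non-interactive local protocols. Edmonds, Nikolov and Ullman [17] characterized non-interactive linear queries, including marginals. Our case $R=1$ is close to such results. The closest work on many rounds is by Joseph, Mao and Roth [18], who used pointer chasing to separate each number of rounds from the next for sequentially interactive protocols. Our chain of secrets is in the same spirit. Our bounds concern an existing mining task, determine its leading exponent, and allow local users to report repeatedly. For hypothesis selection, Pour, Ashtiani and Asoodeh [19] showed that interaction saves a logarithmic factor in the number of users.

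Several ingredients of our proofs have a history. Planted sets and moment matching are standard in statistical-query lower bounds [20], [21], and Dagan and Feldman [22] used moment matching against non-interactive LDP. Distributions with limited independence and a large all-ones probability are studied in [23]. The proof of Theorem 6(b) adapts the use of dummy users and hybrid arguments from [3], [24]. Our restriction to new users in summation protocols matters: given an honest majority, users who speak twice through a shuffler can emulate a curator [25].

## VIII. Conclusions

At high accuracy and for fixed $R$, using $R$ rounds replaces the exponent in the worst-case cost of locally private itemset mining by its $R$-th root. Robust shuffling or secure aggregation with new users then gains a factor of two in the exponent. In particular, no protocol with a fixed number of rounds, such as SVSM, can be accurate on all distributions with a number of users polynomial in $k$, $\ell$, $d$ and $1/\alpha$.

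These results are asymptotic. The lower bounds require very large $k$, and they do not conflict with the performance observed on real datasets in [1]. Two questions remain open here: the triple-logarithmic gap in Corollary 12(b), and the exact exponent for each $R$ at coarse accuracy.
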